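\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{model}{Model}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\ma}{\mathbf{A}}
\newcommand{\mb}{\mathbf{B}}
\newcommand{\mc}{\mathbf{C}}
\newcommand{\mh}{\mathbf{H}}
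\newcommand{\mk}{\mathbf{K}}
\newcommand{\mo}{\mathbf{O}}
\newcommand{\ms}{\mathbf{S}}
\newcommand{\mv}{\mathbf{V}}
\newcommand{\mw}{\mathbf{W}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\he}{\widehat{e}}
\newcommand{\hs}{\widehat{s}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\normf}[1]{\lVert#1\rVert_{\mathrm{F}}}
\newcommand{\normop}[1]{\lVert#1\rVert_{\mathrm{op}}}

\title{Minimax Estimation of the Fr\'echet Inception Distance\\ at Every Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Li, Tian, and Zhu \cite{CLTZ26} recently showed that the Fr\'echet Inception Distance (FID) between a known and an unknown $d$-dimensional Gaussian with bounded parameters can be estimated to error $O(\sqrt{d/n})$, once the sample size $n$ exceeds a large constant multiple of $d$. We strengthen their theorem in three ways, in each case allowing both distributions to be unknown.
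\begin{enumerate}
\item We determine the minimax error for all $n\ge2$ and $d\ge1$. Up to universal constants, it is
\[
\sqrt{\frac dn}+\frac{(d-n)_+^{3/2}}{\sqrt d}\cdot\frac{\log(ed/n)}{\log(ed)}.
\]
In particular, it is $\Theta(1)$ at $n=d$, but $\Theta(d/\log d)$ at $n=0.99d$.
\item For every $n>d$, a closed-form estimator with no tuning parameters attains error $O(\sqrt{D/n}+d/n)$ in time $O(nd^{\omega-1})$, where $D$ is the true FID. For small $\eps$, the sample complexity over instances with $D\le D_0$ is $\Theta(d/\eps+D_0/\eps^2)$.
\item For $n\gtrsim d$, the same estimator attains the same rate on non-Gaussian data satisfying a fourth-moment condition.
\end{enumerate}
The estimator debiases the characteristic polynomial of the product of the two sample covariances, and then sums the square roots of its zeros.
\end{abstract}

\section{Introduction}\label{sec:intro}

Image generators are commonly ranked by the \emph{Fr\'echet inception distance} (FID) \cite{HRU17} between embeddings of real and generated images. If the two embedding distributions $P,Q$ on $\R^d$ have means $\mu,\nu$ and covariances $\ma,\mb$, their FID is
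\begin{equation}\label{eq:fid}
D:=\underbrace{\norm{\mu-\nu}_2^2+\Tr\ma+\Tr\mb}_{T}-2\underbrace{\Tr\big((\ma^{1/2}\mb\ma^{1/2})^{1/2}\big)}_{F}.
\end{equation}
For Gaussians, this is the squared Wasserstein distance $W_2^2(P,Q)$. The term $T$ is easy to estimate. The term $F$ is not, because the square root is nonlinear and is singular at zero.

The strongest finite-sample guarantee we know of is due to Chen, Li, Tian, and Zhu \cite{CLTZ26}. They showed that substituting sample moments into \eqref{eq:fid} can incur a bias of order $d^2/n$. They then constructed an estimator, Relative Taylor Debiasing (RTD), that reaches error $\eps<1$ from $O(d/\eps^2)$ samples, and proved a matching worst-case lower bound for $\eps<\frac18$.

That theorem has four restrictions. It needs $n\ge Cd$ for a large constant $C$, so that a pilot sample can approximate $\mb$ spectrally. It takes $P$ to be known. It takes $Q$ to be Gaussian. Finally, it is matched by instances with $D\asymp d$, and gives no improvement for a good generator, where $D\ll d$. These restrictions lead to the question studied here.
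\begin{center}
\emph{How accurately can the FID be estimated from any given number of samples,\\ and how does the answer depend on the distance and on what is known about $P$ and $Q$?}
\end{center}

\subsection{Our results}

We keep the normalization of \cite{CLTZ26}, namely $\ma,\mb\preceq\id_d$ and $\norm{\mu-\nu}_2\le1$. Let $\eps^\star(n,d)$ be the smallest error achievable with probability $\frac23$ on all such Gaussian pairs; Section~\ref{ssec:problem} gives the formal definition. Table~\ref{tab:comparison} compares the following results with RTD.

\begin{enumerate}
\item \textbf{The complete minimax rate} (Theorem~\ref{thm:minimax}). For all $n\ge2$ and $d\ge1$, whether $P$ is known or is also observed through $n$ samples,
\begin{equation}\label{eq:rate}
\eps^\star(n,d)\asymp\sqrt{\frac dn}+\frac{(d-n)_+^{3/2}}{\sqrt d}\cdot\frac{\log(ed/n)}{\log(ed)}.
\end{equation}
Thus the rate $\sqrt{d/n}$ persists down to $n=d-\Theta(d^{1/3}\log^{2/3}d)$, and no further. In terms of sample complexity, $(1-o(1))d$ samples are necessary and $d$ are sufficient for every error between a large constant and $o(d/\log d)$. For small fixed $\alpha>0$, error $\alpha d$ takes $d^{1-\Theta(\alpha)}$ samples.

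\item \textbf{An estimator that adapts to the distance} (Theorem~\ref{thm:cpd}(a), Corollary~\ref{cor:local}). We introduce \emph{characteristic polynomial debiasing} (CPD). Its error is $O(\sqrt{D/n}+d/n)$ for all $n>d$, which is optimal for every $D\ge d/n$. When $D=O(1)$, the sample bound improves from $d/\eps^2$ to $d/\eps+1/\eps^2$. CPD has the same asymptotic runtime as the plug-in estimator.

\item \textbf{Non-Gaussian data} (Theorem~\ref{thm:cpd}(b)). Suppose every quadratic polynomial has variance at most $\kappa$ times its variance under the moment-matched Gaussian. Then for $n\gtrsim\kappa d$, CPD has error $O(\sqrt{\kappa D/n}+\kappa d/n)$. No moments beyond the fourth are needed.
\end{enumerate}

\begin{table}[t]
\centering\small
\caption{Guarantees at constant failure probability, up to constants. Here $\omega$ is the matrix multiplication exponent and $\gamma>0$ is any fixed constant. Since $D\lesssim d$, the second row implies the first.}
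\label{tab:comparison}
\begin{tabular}{@{}lllccc@{}}
\toprule
Method & Unknown & Data & Range & Error & Runtime\\
\midrule
RTD \cite{CLTZ26} & $Q$ & Gaussian & $n\ge C_\gamma d$ & $\sqrt{d/n}$ & $n^{1+\gamma}d^{\omega-1}$\\[1ex]
Theorem~\ref{thm:cpd}(a) & $P,Q$ & Gaussian & $n>d$ & $\sqrt{D/n}+d/n$ & $nd^{\omega-1}$\\[1ex]
Theorem~\ref{thm:cpd}(b) & $P,Q$ & Assumption~\ref{as:kappa} & $n\ge C\kappa d$ & $\sqrt{\kappa D/n}+\kappa d/n$ & $nd^{\omega-1}$\\[1ex]
Theorem~\ref{thm:minimax} & $P,Q$ & Gaussian & $n\ge2$ & \eqref{eq:rate}, tight & ---\\
\bottomrule
\end{tabular}
\end{table}

All of these results allow singular covariances. They are theoretical, and we report no experiments. Our estimator for $n\le d$ is meant to establish the rate and has large constants. We do not claim that the dependence on $\kappa$ is optimal.

\subsection{Our techniques}

\textbf{Debiasing a polynomial.} Let $p(s):=\det(\id_d+s\ma\mb)$. Then
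\[
F=\frac1{2\pi}\int_0^\infty\log p(s)\,s^{-3/2}\,\dd s .
\]
Replacing $\ma$ and $\mb$ by sample covariances multiplies the expectation of each coefficient of $p$ by a known number, whatever the data distribution. Dividing by these numbers gives an unbiased estimate $\hp(s)$ with nonnegative coefficients. CPD substitutes $\hp$ into the integral, so it needs neither a pilot sample nor a truncated Taylor series.

\textbf{Passing through the logarithm.} The danger is that $\hp(s)/p(s)$ has mean one but is typically tiny. We write this ratio as a product of two convex combinations of normalized Wishart minors. Jensen's inequality then reduces the analysis to a single minor, which is a product of independent $\chi^2$ variables. This argument remains effective at $n=d+1$, where the sample covariance is far from a spectral approximation.

\textbf{Comparing U-statistics.} The ratio $\hp(s)/p(s)$ is also a U-statistic whose kernel is quadratic in each sample. Its Hoeffding components therefore depend only on the first two moments of $P$ and $Q$. As a result, one variance bound, for Gaussian data at $n=2d+1$, controls the nonlinear components at all larger $n$, including for non-Gaussian data. The linear component largely cancels the fluctuation in our estimate of $T$, leaving a term of variance $O(D/n)$.

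\textbf{Fewer samples than dimensions.} When $n\le d$, only the first $n$ coefficients of $p$ can be estimated in this way. They determine $p(s)$ up to a constant factor for all $s$ below a threshold, which we locate from the data. We recover the rest of the integral by polynomial approximation. For the lower bound, we hide about $(d-n)/2$ eigenvalues of size $O((d-n)/d)$ in a random subspace. The other eigenvalues add Wishart noise to the Gram matrix of the sample, and this noise masks all but the first $O(\log d/\log(ed/n))$ moments of the hidden spectrum.

\subsection{Related work}

\textbf{FID and spectral functionals.} The problem formulation, and the use of U-statistics to debias the FID, come from \cite{CLTZ26}. Earlier, Tiomoko and Couillet \cite{TC19} gave a two-sample random matrix estimator. They proved that its error is $o(d)$ almost surely when $d/n\to c\in(0,1)$ and the spectra are bounded away from $0$ and $\infty$, and they asked what happens when $n<d$. Theorem~\ref{thm:minimax} gives the minimax answer for Gaussians when small eigenvalues are allowed. Koltchinskii \cite{Kol24} obtained one-sample bounds for smooth trace functionals with two terms analogous to those in Theorem~\ref{thm:cpd}, plus a bias term governed by smoothness. Those bounds do not cover the square root near zero. Kong and Valiant \cite{KV17} showed that a population spectrum can be learned from $o(d)$ samples by estimating its moments. Case~1 of Section~\ref{ssec:completion} follows that principle.

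\textbf{Characteristic polynomials.} Pronzato, Wynn, and Zhigljavsky \cite{PWZ17} showed that the rescaled elementary symmetric polynomials of a sample covariance are unbiased U-statistics. Lemma~\ref{lem:unbiased} is the two-sample version of their identity. The rescaling can also be viewed as inverting a finite free multiplicative convolution \cite{MSS22}. The integral for $F$ is a form of Coulson's formula \cite{Cou40}, and \cite{CLZ15} used products of $\chi^2$ variables to estimate log-determinants. Our contribution here is the error analysis of $\log\hp(s)$, uniformly over the spectrum.

\textbf{Lower bounds.} Moment-matching priors for nonsmooth functionals are due to \cite{LNS99,CL11}. The second-moment calculation for a random spike is standard in covariance testing \cite{CM13}. Closest to our construction is Wang's framework for quantum states \cite{Wan26}, which encodes moment-matched eigenvalues first along one Haar-random direction and then along many. Proposition~\ref{prop:lb-under} has the same structure. Its new ingredient is a Wishart comparison that is precise enough to locate the transition near $n=d$.

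\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

\textbf{General notation.} The symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ suppress universal constants, and $c,C$ denote positive universal constants. We write $(m)_k:=m(m-1)\cdots(m-k+1)$ and $x^{\overline k}:=x(x+1)\cdots(x+k-1)$. The submatrix of $\mk$ with rows $I$ and columns $J$ is $\mk_{IJ}$. We let $e_k(\mk):=\sum_{|I|=k}\det\mk_{II}$, so that $\det(\id+s\mk)=\sum_ke_k(\mk)s^k$. As in \cite{CLTZ26}, runtimes count arithmetic operations, and a $d\times d$ eigenvalue computation is charged $O(d^\omega)$. The Gaussian with the same mean and covariance as $P$ is $P^{\mathsf G}$.

\textbf{The integral representation.} Let $\sigma_1,\dots,\sigma_d$ be the eigenvalues of $\ma\mb$, and put
\[
e_k:=e_k(\ma\mb),\qquad p(s):=\prod_{i\in[d]}(1+s\sigma_i)=\sum_ke_ks^k,\qquad \dd\rho(s):=\frac{\dd s}{2\pi s^{3/2}}\ \text{ on }(0,\infty).
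\]
Integration by parts and $\int_0^\infty\frac{s^{-1/2}}{1+s}\dd s=\pi$ give, for $\sigma\ge0$,
\begin{equation}\label{eq:integrals}
\int\log(1+s\sigma)\,\dd\rho(s)=\sqrt\sigma,\qquad\int\frac{s\sigma}{1+s\sigma}\,\dd\rho(s)=\frac{\sqrt\sigma}2 .
\end{equation}
In particular, $F=\int\log p\,\dd\rho$, and $\min\{1,s\}$ is $\rho$-integrable. We measure multiplicative errors by the nonnegative convex function
\[
\psi(x):=x-1-\log x .
\]

\subsection{Problem definition}\label{ssec:problem}

\begin{model}[One-sided, \cite{CLTZ26}]\label{model:one}
The distribution $P$ is known, and $Y_1,\dots,Y_n$ are independent draws from an unknown $Q$.
\end{model}

\begin{model}[Two-sided]\label{model:two}
Both distributions are unknown, and $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$ are mutually independent.
\end{model}

In Model~\ref{model:one}, an estimator can draw the missing sample from $P$ itself. We therefore prove upper bounds in Model~\ref{model:two} and lower bounds in Model~\ref{model:one}, and each bound then holds in both. The following assumption is in force throughout. It implies $\sigma_i\in[0,1]$ and $D\le2d+1$.

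\begin{assumption}\label{as:norm}
We have $\ma,\mb\preceq\id_d$ and $\norm{\mu-\nu}_2\le1$.
\end{assumption}

\begin{problem}
Determine $\eps^\star(n,d)$, the infimum of all $\eps$ for which some possibly randomized estimator satisfies $\Pr[|\hD-D|>\eps]\le\frac13$ for every Gaussian pair obeying Assumption~\ref{as:norm}. Determine also $\eps^\star(n,d,D_0)$, defined in the same way over the pairs with $D\le D_0$.
\end{problem}

Our non-Gaussian result uses the following condition, with a parameter $\kappa\ge1$.

\begin{assumption}\label{as:kappa}
For every polynomial $q:\R^d\to\R$ of degree at most two, $\Var_P[q]\le\kappa\Var_{P^{\mathsf G}}[q]$ and $\Var_Q[q]\le\kappa\Var_{Q^{\mathsf G}}[q]$.
\end{assumption}

This condition is preserved by affine maps. It holds with $\kappa=1$ for Gaussians, and with $\kappa=O(1)$ for vectors with independent coordinates of bounded kurtosis. A recent preprint of Letwin \cite[Theorem 1.2]{Let26} shows that $\Var[Z^\top\mh Z]\le8\normf{\mh}^2$ for isotropic log-concave $Z$ and symmetric $\mh$. This gives $\kappa=O(1)$ for all log-concave distributions. Our proofs do not rely on these examples.

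\textbf{Whitening.} Set $m:=n-1$. The \emph{scatter matrix} of the first sample is $\ms_P:=\sum_a(X_a-\bar X)(X_a-\bar X)^\top$, and $\ms_Q$ is that of the second. We write $X_a=\mu+\ma^{1/2}Z_a$, where the $Z_a$ are i.i.d.\ with mean zero and covariance $\id_d$. If $\ma$ is singular, we fill in the component of $Z_a$ in $\ker\ma$ with an independent standard Gaussian. This preserves Assumption~\ref{as:kappa}: a quadratic in two independent centered blocks splits into a quadratic in each block and a bilinear term, the three parts are uncorrelated, and the variance of the last depends only on covariances.

Thus $\ms_P=\ma^{1/2}\mw_P\ma^{1/2}$, where $\mw_P$ is the scatter matrix of the $Z_a$. Likewise $\ms_Q=\mb^{1/2}\mw_Q\mb^{1/2}$.

\subsection{Bounds on Wishart minors}

For $\mw\in\{\mw_P,\mw_Q\}$, written in any fixed orthonormal basis, define the \emph{normalized minors}
\[
M_I:=\frac{\det\mw_{II}}{(m)_{|I|}},\qquad I\subseteq[d],\ |I|\le m,
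\]
with $M_\emptyset=1$. For Gaussian data, $\mw$ is distributed as the Gram matrix of $d$ independent standard Gaussian vectors in $\R^m$. Gram--Schmidt then shows that $M_I$ is a product of independent variables $\chi^2_\ell/\ell$, over $m-|I|<\ell\le m$; see \cite[Chapter 3]{Mui82}.

\begin{lemma}\label{lem:minors}
Suppose the data are Gaussian, and let $w_k:=\frac{m+1}{m+1-k}$.
\begin{enumerate}
\item[(i)] If $|I|\le m$, then $\E M_I=1$, $\E\psi(M_I)\le4\log w_{|I|}$, and $\E M_I^{-1/4}\lesssim\sqrt m$.
\item[(ii)] If $|I|,|J|\le m/2$, then $\E M_I^2\le e^2$, $\E M_I^4\le e^{12}$, and $\Cov(M_I,M_J)\le13|I\cap J|/m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\xi_\ell:=\chi_\ell^2/\ell$, which has mean one. The inequality $\Gamma'(x)/\Gamma(x)\ge\log x-1/x$ gives $-\E\log\xi_\ell\le\frac2\ell\le4\log\frac{\ell+1}\ell$, and these bounds telescope. Next, $\E\xi_\ell^{-1/4}$ is finite for $\ell\le2$, and is at most $(\frac\ell{\ell-2})^{1/4}$ for $\ell\ge3$. Multiplying proves (i).

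We have $\E\xi_\ell^2\le e^{2/\ell}$ and $\E\xi_\ell^4\le e^{12/\ell}$. For $|I|=k\le m/2$, this gives $\E M_I^4\le e^{12}$ and $\E M_I^2\le e^{4k/m}\le1+13k/m$. Finally, condition on the Gaussian vectors indexed by $I\cap J$. Then $M_I$ and $M_J$ are independent, and by Gram--Schmidt each has mean $M_{I\cap J}$. Hence $\Cov(M_I,M_J)=\Var[M_{I\cap J}]$.
\end{proof}

\subsection{U-statistics with quadratic kernels}

Call $h(x_1,\dots,x_r;y_1,\dots,y_r)$ a \emph{quadratic kernel} if it is symmetric within each group of arguments and is a polynomial of degree at most two in each argument. Its U-statistic $U_n$ is its average over all pairs of $r$-subsets of the two samples. The \emph{linear part} of $U_n$ is
\[
\calL:=\frac1n\sum_{a\in[n]}\big(h_{10}(X_a)+h_{01}(Y_a)\big),\qquad h_{10}(x):=\frac{\dd}{\dd t}\Big|_{t=0}\E_{(1-t)P+t\delta_x,\,Q}[h],
\]
with $h_{01}$ defined symmetrically.

\begin{lemma}\label{lem:compare}
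Let $h$ be a quadratic kernel, let $n_0\ge r$, and let $v_0$ be the variance of $U_{n_0}$ under $(P^{\mathsf G},Q^{\mathsf G})$. Under Assumption~\ref{as:kappa}, if $n\ge\kappa n_0$, then
\[
\Var[U_n]\le\frac{\kappa n_0}n\,v_0,\qquad\E\big(U_n-\E U_n-\calL\big)^2\le\Big(\frac{\kappa n_0}n\Big)^2v_0 .
\]
\end{lemma}
\begin{proof}
The Hoeffding decomposition \cite[Chapters 11--12]{vdV98} writes $U_n$ as an orthogonal sum $\sum_{0\le j,k\le r}U_n^{jk}$, where $U_n^{jk}$ is the U-statistic of the kernel
\[
h_{jk}:=\binom rj\binom rk\int h\ \dd\Big[\bigotimes_{a\le j}(\delta_{x_a}-P)\otimes P^{r-j}\otimes\bigotimes_{b\le k}(\delta_{y_b}-Q)\otimes Q^{r-k}\Big].
\]
Here $U_n^{00}=\E U_n$, $U_n^{10}+U_n^{01}=\calL$, and $\E(U_n^{jk})^2=\E h_{jk}^2/(\binom nj\binom nk)$.

Since $h$ is quadratic, the function $h_{jk}$ does not change when $(P,Q)$ is replaced by $(P^{\mathsf G},Q^{\mathsf G})$. In each argument it is a quadratic polynomial with mean zero under either law. Applying Assumption~\ref{as:kappa} to one argument at a time gives $\E_{P,Q}h_{jk}^2\le\kappa^{j+k}\E_{P^{\mathsf G},Q^{\mathsf G}}h_{jk}^2$. Since $\binom{n_0}j/\binom nj\le(n_0/n)^j$,
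\[
\E_{P,Q}(U_n^{jk})^2\le\Big(\frac{\kappa n_0}n\Big)^{j+k}\,\E_{P^{\mathsf G},Q^{\mathsf G}}(U_{n_0}^{jk})^2 .
\]
Sum over $j+k\ge1$ for the first claim, and over $j+k\ge2$ for the second.
\end{proof}

\section{The Debiased Characteristic Polynomial}\label{sec:poly}

This section constructs our estimate of $p$ (Section~\ref{ssec:unbiased}) and bounds its logarithmic error on Gaussian data (Section~\ref{ssec:logerror}). We allow $n\le d$, so that the results also apply in Section~\ref{sec:under}.

\subsection{Unbiasedness and a mixture representation}\label{ssec:unbiased}

Define
\begin{equation}\label{eq:phat}
\he_k:=\frac{e_k(\ms_P\ms_Q)}{((m)_k)^2}\quad(0\le k\le m),\qquad\hp(s):=\sum_{k=0}^m\he_ks^k,\qquad p_m(s):=\sum_{k=0}^me_ks^k .
\end{equation}
The coefficients $\he_k$ are nonnegative, and $\he_0=1$. If $m\ge d$, then $p_m=p$.

\begin{lemma}\label{lem:unbiased}
Let $k\le\min\{m,d\}$. Then $\he_k$, and each $M_I$ with $|I|=k$, is the U-statistic of a quadratic kernel with $r=k+1$ that does not depend on $n$. For all $P,Q$ with finite second moments, $\E\he_k=e_k$ and $\E M_I=1$.
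\end{lemma}
\begin{proof}
Let $|I|=|J|=k$. For $\alpha\subseteq[n]$ of size $k+1$, let $V_I(\alpha)$ be the determinant of the matrix with columns $(1,(X_a)_I)$, $a\in\alpha$. It is affine in each sample. The Schur complement formula and Cauchy--Binet give
\[
n\det(\ms_P)_{IJ}=\det\sum_{a\in[n]}\begin{pmatrix}1\\(X_a)_I\end{pmatrix}\begin{pmatrix}1\\(X_a)_J\end{pmatrix}^{\!\top}=\sum_\alpha V_I(\alpha)V_J(\alpha).
\]
So $\det(\ms_P)_{IJ}/(m)_k$ is the average over $\alpha$ of $V_I(\alpha)V_J(\alpha)/(k+1)!$. Expanding both determinants and using independence, this kernel has mean $\det\E[(1,X_I)(1,X_J)^\top]=\det\ma_{IJ}$. Applied to the whitened sample, this proves the claims about $M_I$. Those about $\he_k$ follow from independence of the two samples and the Cauchy--Binet identity $e_k(\ms_P\ms_Q)=\sum_{I,J}\det(\ms_P)_{IJ}\det(\ms_Q)_{JI}$.
\end{proof}

\begin{lemma}\label{lem:mixture}
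Let $\mk\succeq0$ have eigenvalues $\lambda_i$, and let $M_I$ be the normalized minors of $\mw$ in its eigenbasis. Given $c_0,\dots,c_m\ge0$, put $a_I:=c_{|I|}\prod_{i\in I}\lambda_i$ for $|I|\le m$. Then
\[
\sum_{k\le m}c_ke_k(\mk)=\sum_Ia_I,\qquad\sum_{k\le m}c_k\frac{e_k(\mk\mw)}{(m)_k}=\sum_Ia_IM_I .
\]
If $c_k\le tc_{k-1}$ for $1\le k\le\min\{m,d\}$, then $\sum_{I\ni i}a_I\le t\lambda_i\sum_Ia_I$ for each $i$.
\end{lemma}
\begin{proof}
In this basis $\det(\mk\mw)_{II}=\det\mw_{II}\prod_{i\in I}\lambda_i$, which gives the identities. For the last claim, sum the inequality $a_I\le t\lambda_ia_{I\setminus\{i\}}$ over $I\ni i$.
\end{proof}

We apply Lemma~\ref{lem:mixture} to one sample at a time. Fix $s>0$ and write
\begin{equation}\label{eq:factor}
\widetilde p(s):=\sum_{k\le m}\frac{e_k(\ms_P\mb)}{(m)_k}s^k,\qquad R:=\frac{\hp(s)}{p_m(s)}=\underbrace{\frac{\widetilde p(s)}{p_m(s)}}_{R_1}\cdot\underbrace{\frac{\hp(s)}{\widetilde p(s)}}_{R_2}.
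\end{equation}
Taking $\mk=\ma^{1/2}\mb\ma^{1/2}$ and $c_k=s^k$ shows that $R_1=\E_{I\sim\pi}M_I$ is an average of minors of $\mw_P$. Here $\pi$ is the law of a set containing each $i$ independently with probability $\frac{s\sigma_i}{1+s\sigma_i}$, conditioned on having size at most $m$.

Now condition on the first sample. Taking $\mk=\mb^{1/2}\ms_P\mb^{1/2}$ and $c_k=s^k/(m)_k$ shows that $R_2=\E_{I\sim\widetilde\pi}M_I$ is an average of minors of $\mw_Q$. Both the law $\widetilde\pi$ and the basis depend only on the first sample.

\subsection{Bounding the logarithmic error}\label{ssec:logerror}

In this subsection the data are Gaussian. Define
\[
g:=(d-m)_+,\qquad N(s):=\sum_{i\in[d]}\frac1{1+s\sigma_i}\ \ge\ \frac d{1+s}.
\]
The nonincreasing function $N(s)$ is a smoothed count of the eigenvalues below $1/s$. We call $s>0$ \emph{admissible} if $N(s)\ge8g$. When $n>d$, every $s$ is admissible.

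\begin{proposition}\label{prop:log}
If $s$ is admissible, then $p(s)/2\le p_m(s)\le p(s)$ and
\[
\E\,|\log\hp(s)-\log p(s)|\lesssim\log(1+s).
\]
If $m\ge2d$, then also $\E\psi(R)\lesssim\frac dn\min\{1,s\}$.
\end{proposition}

The proof uses two lemmas. The first controls the lower tail of $R$. The second provides the decay as $s\to0$ that is needed to integrate against $\rho$.

\begin{lemma}\label{lem:entropy}
Let $\bar w:=\E_{I\sim\pi}w_{|I|}$. Then $\E\psi(R)\le24\log\bar w$.
\end{lemma}
\begin{proof}
Each of $R_1,R_2,R$ has mean one, so for each of them $\E\psi=-\E\log$. In particular, $\E\psi(R)=\E\psi(R_1)+\E\psi(R_2)$. Convexity of $\psi$, Lemma~\ref{lem:minors}(i), and concavity of the logarithm give
\[
\E\psi(R_1)\le4\log\bar w,\qquad\E[\psi(R_2)\mid\ms_P]\le4\log\widetilde w,\quad\text{where }\widetilde w:=\E_{I\sim\widetilde\pi}w_{|I|}.
\]
The variable $R_1\widetilde w=p_m(s)^{-1}\sum_kw_ks^ke_k(\ms_P\mb)/(m)_k$ has mean $\bar w$. By Jensen's inequality,
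\[
\E\log\widetilde w\le\log\E[R_1\widetilde w]-\E\log R_1\le5\log\bar w .
\]
Thus $\E\psi(R_2)\le20\log\bar w$.
\end{proof}

\begin{lemma}\label{lem:variance}
Let $m\ge d/2$ and $R':=p_m(s)^{-1}\sum_{k\le m/2}\he_ks^k$. Then $\Var[R']\lesssim\min\{1,s^2\}$.
\end{lemma}
\begin{proof}
In Lemma~\ref{lem:mixture}, suppose $c_k\le tc_{k-1}$, and $c_k=0$ for $k>m/2$. Lemma~\ref{lem:minors}(ii) then gives
\begin{equation}\label{eq:varmix}
\Var\Big[\sum_Ia_IM_I\Big]\le\frac{13}m\sum_{i\in[d]}\Big(\sum_{I\ni i}a_I\Big)^2\le\frac{13t^2\normf{\mk}^2}m\Big(\sum_Ia_I\Big)^2 .
\end{equation}
Let $R_1':=\E[R'\mid\ms_P]$. It has this form with $\mk=\ma^{1/2}\mb\ma^{1/2}$, $t=s$, and $\sum_Ia_I\le1$. Given $\ms_P$, the variable $R'$ has this form with $\mk=\mb^{1/2}\ms_P\mb^{1/2}$, $t=2s/m$, and $\sum_Ia_I=R_1'$.

Minkowski's inequality and Lemma~\ref{lem:minors}(ii) give $\E(R_1')^4\le e^{12}$ and $\E(R')^2\le e^2\,\E(R_1')^2\le e^4$. This proves $\Var[R']\lesssim1$. By \eqref{eq:varmix} and the law of total variance,
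\[
\Var[R']\le\frac{13s^2d}m+\frac{52s^2d}{m^3}\,\E\big[\normop{\mw_P}^2(R_1')^2\big]\lesssim s^2 .
\]
The last step uses Cauchy--Schwarz and the standard bound $\E\normop{\mw_P}^4\lesssim(m+d)^4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Admissibility forces $d\ge8g$, so $m\ge7d/8$. Write $N=N(s)$. Let $k$ be a sum of independent Bernoulli variables with means $\frac{s\sigma_i}{1+s\sigma_i}$, so that
\begin{equation}\label{eq:bernoulli}
\Pr[k=j]=\frac{e_js^j}{p(s)},\qquad\E k=d-N\le sN,\qquad\Var[k]\le\min\{N,\E k\}\le\min\{1,s\}N .
\end{equation}
By Chebyshev's inequality, the event $\mathcal B:=\{d-k<N/2\}$ has probability at most $4\min\{1,s\}/N$. If $g=0$, then $k\le m$ always. If $g\ge1$, then $N\ge8$ and $\{k>m\}\subseteq\mathcal B$. In either case $\Pr[k>m]\le\frac12\min\{1,s\}$. Since $p_m(s)/p(s)=\Pr[k\le m]$, this proves the first claim, and also $|\log(p_m(s)/p(s))|\le\min\{1,s\}$.

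On $\{k\le m\}$ we have $w_k-1=\frac k{m+1-k}\le d$. Outside $\mathcal B$ we have $m+1-k\ge d-k-g\ge N/4$. Hence
\[
\bar w-1=\E[w_k-1\mid k\le m]\le2\Big(\frac{4\E k}N+d\,\Pr[\mathcal B]\Big)\le8s+8(1+s)\min\{1,s\}\le24s .
\]
Lemma~\ref{lem:entropy} now gives $\E\psi(R)\lesssim\log(1+s)$.

Next, $R-R'\ge0$. Its mean is $\Pr_{I\sim\pi}[|I|>m/2]\lesssim\min\{1,s\}$, by Markov's inequality and the bound $\E_\pi|I|\le sd$ from Lemma~\ref{lem:mixture}. So by Lemma~\ref{lem:variance},
\[
\E|R-1|\le\sqrt{\Var[R']}+2\E[R-R']\lesssim\min\{1,s\}.
\]
The second claim follows from $|\log R|\le\psi(R)+|R-1|$.

Finally, if $m\ge2d$, then $w_k-1\le2k/m$, so $\bar w\le1+2d\min\{1,s\}/m$. Lemma~\ref{lem:entropy} gives the last claim.
\end{proof}

\section{Characteristic Polynomial Debiasing}\label{sec:cpd}

We now take $n>d$, so that $R=\hp(s)/p(s)$. The CPD estimator is
\begin{equation}\label{eq:cpd}
\hD:=\hT-2\hF,\qquad\hT:=\norm{\bar X-\bar Y}_2^2+\frac{\Tr\ms_P+\Tr\ms_Q}n,\qquad\hF:=\int\log\hp\,\dd\rho .
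\end{equation}
The integral has a closed form. Let $z_1,\dots,z_d$ be the complex zeros of $\sum_{k=0}^d(-1)^k\he_kz^{d-k}$, so that $\hp(s)=\prod_j(1+sz_j)$. None lies in $(-\infty,0)$, because $\hp\ge1$ on $[0,\infty)$. The first identity in \eqref{eq:integrals} extends analytically to $\mathbb C\setminus(-\infty,0]$, and so
\begin{equation}\label{eq:closed}
\hF=\sum_{j\in[d]}\operatorname{Re}\sqrt{z_j}\qquad\text{(principal branch)}.
\end{equation}
Section~\ref{ssec:nongaussian} extends the last claim of Proposition~\ref{prop:log} beyond Gaussians. Section~\ref{ssec:cpd} then analyzes \eqref{eq:cpd}.

\subsection{Lower tails under a fourth-moment condition}\label{ssec:nongaussian}

\begin{proposition}\label{prop:nongaussian}
Suppose Assumption~\ref{as:kappa} holds and $n\ge C\kappa d$ for a sufficiently large $C$. There is an event $\calG$ of probability at least $0.99$ such that, for every $s>0$,
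\[
\E[\psi(R)\ind_{\calG}]\lesssim\frac{\kappa d}n\min\{1,s\}.
\]
\end{proposition}

Some event is needed here because the minors of a discrete sample may vanish. We define it using the following result of Oliveira.

\begin{fact}[{\cite[Theorem 1.1]{Oli16}}]\label{fact:oliveira}
Let $\xi_1,\dots,\xi_\ell\in\R^r$ be i.i.d., with $\E\xi\xi^\top=\id_r$ and $\E\langle u,\xi\rangle^4\le H$ for all unit vectors $u$. For $\delta\in(0,1)$, with probability at least $1-\delta$, the smallest eigenvalue of $\frac1\ell\sum_a\xi_a\xi_a^\top$ is at least $1-O(\sqrt{H(r+\log(2/\delta))/\ell})$.
\end{fact}

Let $\xi=(1,Z_I)$, for a whitened sample $Z$ in any orthonormal basis and any $I\subseteq[d]$. Then $\E\xi\xi^\top=\id$, and Assumption~\ref{as:kappa} gives
\begin{equation}\label{eq:quadvar}
\Var[\xi^\top\mh\xi]\le2\kappa\normf{\mh}^2\qquad\text{for all symmetric }\mh .
\end{equation}
So Fact~\ref{fact:oliveira} applies with $H=3\kappa$. For $\ell\in\{m,n\}$ and $n\ge C\kappa d$, it yields
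\begin{equation}\label{eq:lowertail}
\Pr\Big[\sum_{a\le\ell}\xi_a\xi_a^\top\succeq\frac\ell2\id\Big]\ge1-2e^{-cn/\kappa}.
\end{equation}
Let $\calG_P$ be this event for the first sample, with $I=[d]$ and $\ell=n$. It does not depend on the basis. Define $\calG_Q$ in the same way, and let $\calG:=\calG_P\cap\calG_Q$. For large $C$, we have $\Pr[\calG]\ge0.99$.

\begin{lemma}\label{lem:ngminor}
In the setting of Proposition~\ref{prop:nongaussian}, the minors of $\mw_P$ in any fixed orthonormal basis satisfy
\[
\E(M_I-1)^2+\E[\psi(M_I)\ind_{\calG_P}]\lesssim\frac{\kappa|I|}n .
\]
The same holds for $\mw_Q$ and $\calG_Q$.
\end{lemma}
\begin{proof}
We may assume $k:=|I|\ge1$. Put $\eta:=\kappa k/n\le1/C$. Apply Lemma~\ref{lem:compare} with $n_0=2k+1$, where $v_0\le e^2$ by Lemma~\ref{lem:minors}(ii). This gives $\E(M_I-1)^2\lesssim\eta$.

Let $\xi_a:=(1,(Z_a)_I)$ and $\mv:=\sum_a\xi_a\xi_a^\top$, so that $M_I=\det\mv/(n)_{k+1}$. Define the regularized logarithm
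\[
\Lambda:=\log\frac{\det(\mv+\kappa\id)}{(n)_{k+1}}.
\]
On $\calG_P$ we have $\mv\succeq\frac n2\id$, and therefore
\begin{equation}\label{eq:ridge}
0\le\Lambda-\log M_I\le\kappa\Tr\mv^{-1}\le4\eta .
\end{equation}
As a function of $\xi_a$ alone, $\Lambda$ is a constant plus $\log(1+\xi_a^\top\mh_a\xi_a)$, where $\mh_a:=(\sum_{b\ne a}\xi_b\xi_b^\top+\kappa\id)^{-1}$. The map $x\mapsto\log(1+x)$ is $1$-Lipschitz on $[0,\infty)$. The Efron--Stein inequality, \eqref{eq:quadvar}, and \eqref{eq:lowertail} thus give
\[
\Var[\Lambda]\le2\kappa\sum_{a\in[n]}\E\normf{\mh_a}^2\le2\kappa n(k+1)\Big(\frac4{m^2}+\frac{2e^{-cn/\kappa}}{\kappa^2}\Big)\lesssim\eta .
\]
By Chebyshev's inequality, with positive probability $\calG_P$ holds, $|M_I-1|\lesssim\sqrt\eta$, and $|\Lambda-\E\Lambda|\lesssim\sqrt\eta$, all at once. Since $\eta$ is small, \eqref{eq:ridge} at such an outcome shows $|\E\Lambda|\lesssim\sqrt\eta$. Hence $\E\Lambda^2\lesssim\eta$, and \eqref{eq:ridge} gives $\E[(\log M_I)^2\ind_{\calG_P}]\lesssim\eta$. To finish, use $\psi(x)\le(x-1)^2+(\log x)^2$.
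\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nongaussian}]
Since $m\ge2d$, Lemma~\ref{lem:mixture} gives
\[
\E_\pi|I|\le d\min\{1,s\},\qquad\E_{\widetilde\pi}|I|\le\min\Big\{d,\frac{2s}m\Tr(\ms_P\mb)\Big\}.
\]
The second quantity has expectation at most $2d\min\{1,s\}$. Apply Jensen's inequality and Lemma~\ref{lem:ngminor} to the two averages in \eqref{eq:factor}, conditioning on the first sample for $R_2$. For $i=1,2$, we obtain
\[
\E(R_i-1)^2+\E[\psi(R_i)\ind_{\calG}]\lesssim\frac{\kappa d}n\min\{1,s\}.
\]
The claim follows from $\psi(R_1R_2)=\psi(R_1)+\psi(R_2)+(R_1-1)(R_2-1)$ and Cauchy--Schwarz.
\end{proof}

\subsection{Analyzing the estimator}\label{ssec:cpd}

We first record the error of $\hT$. With $v:=\mu-\nu$, $x_a:=X_a-\mu$, and $y_a:=Y_a-\nu$,
\begin{equation}\label{eq:T}
\hT-T=\frac1n\sum_a\big(\norm{x_a}_2^2-\Tr\ma+2\langle v,x_a\rangle\big)+\frac1n\sum_a\big(\norm{y_a}_2^2-\Tr\mb-2\langle v,y_a\rangle\big)-2\langle\bar x,\bar y\rangle .
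\end{equation}
Here $\E\langle\bar x,\bar y\rangle^2=\Tr(\ma\mb)/n^2\le d/n^2$. For Gaussian data, it follows that $\E|\hT-T|\lesssim\sqrt{d/n}$ at every sample size.

\begin{theorem}\label{thm:cpd}
In Model~\ref{model:two} with Assumption~\ref{as:norm}, the estimator \eqref{eq:cpd} has the following guarantees.
\begin{enumerate}
\item[(a)] If $P,Q$ are Gaussian and $n>d$, then
\[
\E|\hD-D|\lesssim\sqrt{\frac Dn}+\frac dn .
\]
\item[(b)] If Assumption~\ref{as:kappa} holds and $n\ge C\kappa d$, then for an event $\calG$ of probability at least $0.99$,
\[
\E\big[|\hD-D|\,\ind_{\calG}\big]\lesssim\sqrt{\frac{\kappa D}n}+\frac{\kappa d}n .
\]
\end{enumerate}
Computing it takes $O(nd^{\omega-1})$ time and requires no knowledge of $D$ or $\kappa$.
\end{theorem}
\begin{proof}
We have $\hD-D=\hT-T-2\int\log R\,\dd\rho$. In case (a) with $d\le m<2d$, Proposition~\ref{prop:log} and \eqref{eq:integrals} give $\E|\hD-D|\lesssim1\lesssim d/n$. We treat the remaining cases together, taking $\kappa=1$ and $\calG$ to be the sure event in (a). In these cases $n\ge\kappa(2d+1)$.

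\emph{The nonlinear part.} By Lemma~\ref{lem:unbiased}, $R$ is the U-statistic of a quadratic kernel with $r=d+1$. Let $\calL_s$ be its linear part. For Gaussian data at sample size $n_0=2d+1$ we have $R=R'$, so Lemma~\ref{lem:variance} gives $v_0\lesssim\min\{1,s^2\}$. Lemma~\ref{lem:compare} then shows
\[
\E|R-1-\calL_s|\lesssim\frac{\kappa d}n\min\{1,s\}.
\]
Propositions~\ref{prop:log} and~\ref{prop:nongaussian} give the same bound for $\E[\psi(R)\ind_\calG]$. Since $\log R=R-1-\psi(R)$, integration yields
\begin{equation}\label{eq:nonlinear}
\E\Big[\Big|\hF-F-\int\calL_s\,\dd\rho(s)\Big|\,\ind_\calG\Big]\lesssim\frac{\kappa d}n .
\end{equation}

\emph{The linear part.} Let $\mc:=(\ma^{1/2}\mb\ma^{1/2})^{1/2}$ and $x=\mu+\ma^{1/2}z$. The covariance $\ma_t$ of $(1-t)P+t\delta_x$ has derivative $\ma^{1/2}(zz^\top-\id)\ma^{1/2}$ at $t=0$. By Lemma~\ref{lem:unbiased},
\[
h_{10}(x)=\frac{\dd}{\dd t}\Big|_{t=0}\frac{\det(\id+s\ma_t\mb)}{p(s)}=\Tr\big(s\mc^2(\id+s\mc^2)^{-1}(zz^\top-\id)\big).
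\]
By \eqref{eq:integrals}, this integrates against $\rho$ to $\frac12\Tr(\mc(zz^\top-\id))$. Combining with \eqref{eq:T}, the variable $\hT-T-2\int\calL_s\,\dd\rho$ equals
\begin{equation}\label{eq:linear}
\frac1n\sum_{a\in[n]}\Big(\Tr\big((\ma-\mc)(Z_aZ_a^\top-\id)\big)+2\langle\ma^{1/2}v,Z_a\rangle\Big),
\end{equation}
plus the analogous sum for the second sample, minus $2\langle\bar x,\bar y\rangle$. The sum \eqref{eq:linear} is centered. By Assumption~\ref{as:kappa}, its variance is at most $\frac\kappa n(2\normf{\ma-\mc}^2+4\norm v_2^2)$.

The polar decomposition gives an orthogonal $\mo$ with $\ma^{1/2}\mb^{1/2}\mo=\mc$. Since $\ma\preceq\id$,
\[
\normf{\ma-\mc}^2\le\normf{\ma^{1/2}-\mb^{1/2}\mo}^2=\Tr\ma+\Tr\mb-2F=D-\norm v_2^2 .
\]
So \eqref{eq:linear} has variance at most $4\kappa D/n$, and by symmetry so does the sum for the second sample. Together with $\E|\langle\bar x,\bar y\rangle|\le\sqrt d/n$ and \eqref{eq:nonlinear}, this proves both bounds.

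\emph{Runtime.} The scatter matrices cost $O(nd^{\omega-1})$. The eigenvalues of $\ms_P\ms_Q$ cost $O(d^\omega)$, and they give all the $\he_k$ in $O(d^2)$ further operations. The $z_j$ in \eqref{eq:closed} are the eigenvalues of a $d\times d$ companion matrix.
\end{proof}

The following lower bounds are proved in Appendix~\ref{app:lb}.

\begin{proposition}\label{prop:lb-local}
Let $0<D_0\le d$. If $D_0\ge1/n$, then $\eps^\star(n,d,D_0)\gtrsim\sqrt{D_0/n}$. If $n\ge d$, then $\eps^\star(n,d,D_0)\gtrsim\min\{D_0,d/n\}$.
\end{proposition}

\begin{corollary}\label{cor:local}
In either model, for $n>d$ and $0<D_0\le d$,
\[
\eps^\star(n,d,D_0)\asymp\min\Big\{D_0,\ \sqrt{\frac{D_0}n}+\frac dn\Big\}.
\]
For $\eps\le c\min\{1,D_0\}$, the sample complexity over instances with $D\le D_0$ is $\Theta(d/\eps+D_0/\eps^2)$.
\end{corollary}
\begin{proof}
For the upper bound, either output $0$, or use Theorem~\ref{thm:cpd}(a) and Markov's inequality. For the lower bound, use both parts of Proposition~\ref{prop:lb-local} if $D_0\ge d/n$, and the second part otherwise. By monotonicity in $n$, any $n\le d$ has error $\gtrsim\min\{1,D_0\}$. The sample complexity follows by solving for $n>d$.
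\end{proof}

\section{Estimation with Fewer Samples than Dimensions}\label{sec:under}

This section treats Gaussian data with $n\le d$, where $\hp$ lacks the top $g=d-m$ coefficients of $p$. Section~\ref{ssec:extrapolate} shows how to estimate polynomial spectral statistics from values of $\log\hp$. Section~\ref{ssec:completion} uses these to complete the integral for $F$.

\subsection{Recovering polynomial spectral statistics}\label{ssec:extrapolate}

We will evaluate $\hp$ at data-dependent points, so we need a bound that holds for all $s$ at once.

\begin{lemma}\label{lem:coeff}
Let $2\le n\le d$ and $\Delta:=C\log d$, for a sufficiently large $C$. With probability at least $0.99$,
\[
e^{-\Delta}e_k\le\he_k\le e^\Delta e_k\qquad\text{for all }k\le m .
\]
\end{lemma}
\begin{proof}
If $e_k=0$, then $\he_k=0$ almost surely by Lemma~\ref{lem:unbiased}. Otherwise $\he_k/e_k$ has mean one. Factor it as in \eqref{eq:factor}, using only the coefficient $c_k$. Each factor is an average of normalized minors, so convexity of $x^{-1/4}$ and Lemma~\ref{lem:minors}(i) give $\E(\he_k/e_k)^{-1/4}\lesssim m$. Apply Markov's inequality to both tails and take a union bound over $k$.
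\end{proof}

\begin{lemma}\label{lem:extrapolate}
There is a universal $C_1\ge e$ with the following property. Let $d\ge2$, $\tau\in(0,1]$, $\delta\ge1$, and $\varsigma\in\{\pm1\}$ be given, and let $y_1,\dots,y_d\in[0,1]$ be unknown. Suppose
\[
\Big|f(t)-\sum_{i\in[d]}\log(1+\varsigma ty_i)\Big|\le\delta\qquad\text{for all }t\in[0,\tau/2].
\]
For every polynomial $q$ of degree at most $L$, where $L\ge1$, one can compute $\sum_iq(y_i)$ from $O(\log d)$ values of $f$, with error at most
\[
\delta\,d^{1/20}(C_1/\tau)^L\max_{[0,1]}|q| .
\]
\end{lemma}
\begin{proof}
The Lagrange basis for the nodes $0,\frac1\ell,\dots,1$ consists of the polynomials $\prod_{b\ne a}\frac{\ell u-b}{a-b}$, for $0\le a\le\ell$. The absolute values of all their coefficients sum to at most $\sum_a\frac{(2\ell)^\ell}{a!(\ell-a)!}\le(4e)^\ell$. So a polynomial of degree at most $\ell$ that is bounded by $1$ at these nodes has coefficients of $\ell_1$ norm at most $(4e)^\ell$.

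Let $\eta:=(4e)^{-20}$ and $\ell:=\lceil\log d/\log(1/\eta)\rceil$. Then $d\eta^\ell\le1$ and $(4e)^\ell\le4e\,d^{1/20}$. Write $\beta_j:=\sum_iy_i^j$. Expanding the logarithm, for $u\in[0,1]$,
\[
\Big|f(\eta\tau u)+\sum_{j=1}^\ell\frac{(-\varsigma\eta\tau)^j\beta_j}j\,u^j\Big|\le\delta+d\sum_{j>\ell}\eta^j\le2\delta .
\]
Interpolating $f(\eta\tau u)$ at the nodes therefore recovers each $\beta_j$ with $1\le j\le\ell$ to within $8e\,\delta d^{1/20}j(\eta\tau)^{-j}$. For $j>\ell$, the estimate $0$ obeys the same bound, because $\beta_j\le d\le\eta^{-j}$. Also $\beta_0=d$ is known. Combine these estimates using the coefficients of $q$, whose $\ell_1$ norm is at most $(4e)^L\max_{[0,1]}|q|$.
\end{proof}

We choose $q$ by Jackson's theorem, applied to the even periodic function $\theta\mapsto\varphi(\cos^2\theta)$.

\begin{fact}[Jackson; {\cite[Chapter 7]{DL93}}]\label{fact:jackson}
If $\theta\mapsto\varphi(\cos^2\theta)$ is $O(1)$-Lipschitz on $[0,\pi/2]$, then for every $L\ge1$, some polynomial of degree less than $L$ is within $O(1/L)$ of $\varphi$ on $[0,1]$.
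\end{fact}

\subsection{Completing the integral}\label{ssec:completion}

\begin{proposition}\label{prop:under}
In Model~\ref{model:two} with Gaussian data and $2\le n\le d$, there is an estimator $\hF$ such that, with probability at least $0.9$,
\[
|\hF-F|\lesssim1+\frac{(d-n)^{3/2}}{\sqrt d}\cdot\frac{\log(ed/n)}{\log(ed)}.
\]
\end{proposition}
\begin{proof}
We may assume $d$ exceeds a large constant, since otherwise $\hF=0$ suffices. By Lemma~\ref{lem:coeff}, Proposition~\ref{prop:log}, and Markov's inequality, with probability at least $0.9$ the conclusion of Lemma~\ref{lem:coeff} holds and
\begin{equation}\label{eq:head}
\int_{\{s\text{ admissible}\}}|\log\hp-\log p|\,\dd\rho\lesssim1 .
\end{equation}
We argue deterministically on this event. On it,
\begin{equation}\label{eq:uniform}
|\log\hp(s)-\log p(s)|\le\Delta+1\qquad\text{whenever }p_m(s)\ge p(s)/2 .
\end{equation}

\emph{Case 1: $g>d/24$.} Here $(d-n)^{3/2}/\sqrt d\asymp d$. Set
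\[
\tau:=\frac m{2d},\qquad L:=\Big\lfloor\frac{\log d}{2\log(C_1/\tau)}\Big\rfloor .
\]
For $s\le\tau$, the variable $k$ in \eqref{eq:bernoulli} has mean at most $m/2$. So $p_m(s)\ge p(s)/2$, and \eqref{eq:uniform} applies.

If $L=0$, output $0$. Otherwise, let $q$ be the approximation to $\sqrt y$ from Fact~\ref{fact:jackson}, and output the estimate of $\sum_iq(\sigma_i)$ from Lemma~\ref{lem:extrapolate}, with $f=\log\hp$ and $\varsigma=1$. In both cases,
\[
|\hF-F|\lesssim\frac d{L+1}+d^{11/20}\log d\lesssim\frac{d\log(ed/n)}{\log d}.
\]

\emph{Case 2: $d^{1/3}\le g\le d/24$.} Let $k_1:=d-11g$ and $k_2:=d-10g$. If $\he_{k_2}=0$, then $e_{k_2}=0$, so more than $10g$ of the $\sigma_i$ vanish. Every $s$ is then admissible, and $\int\log\hp\,\dd\rho$ has error $O(1)$ by \eqref{eq:head}. Otherwise, define the cutoff and its population counterpart by
\[
\hs:=(\he_{k_1}/\he_{k_2})^{1/g},\qquad s_0:=(e_{k_1}/e_{k_2})^{1/g}.
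\]

We first show that $\hs$ is close to the largest admissible point in the sense that $N(\hs)\asymp g$. The sequence $e_js_0^j$ is log-concave by Newton's inequalities, and takes equal positive values at $k_1$ and $k_2$. So at $s=s_0$, the distribution \eqref{eq:bernoulli} has a mode in $[k_1,k_2]$. By Darroch's theorem \cite{Dar64}, every mode of a sum of independent Bernoulli variables is within $1$ of its mean. Hence $10g-1\le N(s_0)\le11g+1$.

Moreover, $|\log(\hs/s_0)|\le2\Delta/g$, which tends to zero as $d\to\infty$, and $\log N(s)$ is $1$-Lipschitz in $\log s$. For large $d$ we conclude that
\begin{equation}\label{eq:cutoff}
8g\le N(\hs)\le12g,\qquad\text{and so}\qquad\hs\ge\frac d{12g}-1\ge\frac d{24g}.
\end{equation}
Every $s\le\hs$ is therefore admissible. By \eqref{eq:head}, $\int_0^{\hs}\log\hp\,\dd\rho$ is within $O(1)$ of $\int_0^{\hs}\log p\,\dd\rho$.

It remains to estimate the integral over $s>\hs$. Put $y_i:=\frac{\hs\sigma_i}{1+\hs\sigma_i}$, and define $H$ on $[0,1]$ by $H(\cos^2\theta):=\theta\cot\theta$ for $\theta\in[0,\pi/2]$, with $H(1)=1$. For $x\ge0$, integration by parts gives
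\[
\int_1^\infty\frac{\log(1+ux)}{u^{3/2}}\,\dd u=2\log(1+x)+4\sqrt x\arctan\frac1{\sqrt x}=2\log(1+x)+4H\Big(\frac x{1+x}\Big).
\]
Summing over $x=\hs\sigma_i$,
\begin{equation}\label{eq:tail}
\int_{\hs}^\infty\log p\,\dd\rho=\frac1{\pi\sqrt{\hs}}\Big(\log p(\hs)+2\sum_{i\in[d]}H(y_i)\Big).
\end{equation}

The function $(1-\theta\cot\theta)/\sin^2\theta$ is smooth on $[0,\pi/2]$, since its singularity at $0$ is removable. Fact~\ref{fact:jackson} thus gives a polynomial $q_0$ of degree less than $L$ within $O(1/L)$ of $\frac{1-H(y)}{1-y}$. The polynomial $q(y):=1-(1-y)q_0(y)$ satisfies $|H(y)-q(y)|\lesssim(1-y)/L$. Take $L:=\lfloor\frac{\log d}{20\log C_1}\rfloor$. Since $\sum_i(1-y_i)=N(\hs)\le12g$,
\[
\Big|\sum_iH(y_i)-\sum_iq(y_i)\Big|\lesssim\frac g{\log d}.
\]

To estimate $\sum_iq(y_i)$, note that $p((1-t)\hs)/p(\hs)=\prod_i(1-ty_i)$. By Proposition~\ref{prop:log} and \eqref{eq:uniform}, Lemma~\ref{lem:extrapolate} applies to $f(t):=\log\hp((1-t)\hs)-\log\hp(\hs)$, with $\varsigma=-1$, $\tau=1$, and $\delta=2\Delta+2$. Its error is $O(d^{1/10}\log d)=O(g/\log d)$.

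Substitute this estimate and $\log\hp(\hs)$ into \eqref{eq:tail}, and add $\int_0^{\hs}\log\hp\,\dd\rho$ to obtain $\hF$. By \eqref{eq:cutoff},
\[
|\hF-F|\lesssim1+\sqrt{\frac gd}\Big(\log d+\frac g{\log d}\Big)\lesssim1+\frac{g^{3/2}}{\sqrt d\,\log d}.
\]
This suffices, because $g=d-n+1\le2(d-n)$.

\emph{Case 3: $g<d^{1/3}$.} Discard samples until $g=\lceil d^{1/3}\rceil$, and apply Case 2. The error is $O(1)$.
\end{proof}

The matching lower bound is proved in Appendix~\ref{app:lb}.

\begin{proposition}\label{prop:lb-under}
If $d$ is sufficiently large and $\sqrt d\le n\le d-d^{1/3}$, then
\[
\eps^\star(n,d)\gtrsim\frac{(d-n)^{3/2}}{\sqrt d}\cdot\frac{\log(ed/n)}{\log d}.
\]
\end{proposition}

\begin{theorem}\label{thm:minimax}
For all $n\ge2$ and $d\ge1$, in both Model~\ref{model:one} and Model~\ref{model:two},
\[
\eps^\star(n,d)\asymp\sqrt{\frac dn}+\frac{(d-n)_+^{3/2}}{\sqrt d}\cdot\frac{\log(ed/n)}{\log(ed)}.
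\]
\end{theorem}
\begin{proof}
For $n>d$, the upper bound follows from Theorem~\ref{thm:cpd}(a), the bound $D\le2d+1$, and Markov's inequality. For $n\le d$, use $\hT-2\hF$ with $\hF$ from Proposition~\ref{prop:under}, and recall that $\E|\hT-T|\lesssim\sqrt{d/n}$.

Proposition~\ref{prop:lb-local} with $D_0=d$ gives the lower bound $\sqrt{d/n}$ for all $n$. Up to a constant, this term dominates the other when $d$ is bounded or $n>d-d^{1/3}$. Proposition~\ref{prop:lb-under} covers $\sqrt d\le n\le d-d^{1/3}$. For $n<\sqrt d$, monotonicity gives $\eps^\star(n,d)\ge\eps^\star(\lceil\sqrt d\rceil,d)\gtrsim d$, while the claimed rate is at most $2d$.
\end{proof}

\section*{AI Disclosure}
This manuscript, including its proofs, was produced by an AI system. It has not been independently refereed or formally verified.

\appendix
\section{Information-Theoretic Lower Bounds}\label{app:lb}

All instances in this appendix are in Model~\ref{model:one}, with $P=\calN(0,\id_d)$ and $Q=\calN(0,\mb)$. Then $D=\sum_i(1-\sqrt{\lambda_i})^2$, where the $\lambda_i\in[0,1]$ are the eigenvalues of $\mb$. We use Le Cam's method in the following form.

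\begin{lemma}\label{lem:lecam}
Consider two priors on $\mb$. Suppose $D\le x$ with probability at least $0.99$ under one, and $D\ge x+\delta$ with probability at least $0.99$ under the other. If the induced laws of the sample are within total variation distance $\frac14$, then the minimax error over any class containing both supports is at least $\delta/2$.
\end{lemma}
\begin{proof}
Suppose an estimator has error below $\delta/2$, and threshold it at $x+\delta/2$. The two error probabilities of this test sum to at most $\frac23+0.02$. But for any test they sum to at least $1-\TV\ge\frac34$.
\end{proof}

\subsection{A single random spike}

Fix a dimension $d'$ and a probability measure $\Pi$ with compact support in $[0,1)$. Draw $\theta\sim\Pi$ and a uniformly random unit vector $u\in\R^{d'}$, and then draw $n$ samples from $\calN(0,\id_{d'}-\theta uu^\top)$. Let $\mathcal S_\Pi$ be the joint law of the samples.

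\begin{lemma}\label{lem:spike}
For any two such measures,
\[
4\,\TV(\mathcal S_{\Pi_0},\mathcal S_{\Pi_1})^2\le\sum_{k\ge1}\frac{(n/2)^{\overline k}}{(d'/2)^{\overline k}}\big(\E_{\Pi_0}\theta^k-\E_{\Pi_1}\theta^k\big)^2 .
\]
\end{lemma}
\begin{proof}
Let $f_{\theta,u}$ be the density of the $n$ samples, given $(\theta,u)$, relative to the standard Gaussian law. Under that law, a Gaussian integral gives
\[
\E[f_{\theta,u}f_{\theta',u'}]=\det\big(\id-\theta\theta'uu^\top u'u'^\top\big)^{-n/2}=\big(1-\theta\theta'\langle u,u'\rangle^2\big)^{-n/2}.
\]
For independent uniform $u,u'$, we have $\E\langle u,u'\rangle^{2k}=(1/2)^{\overline k}/(d'/2)^{\overline k}$. So $f_\theta:=\E_uf_{\theta,u}$ satisfies
\[
\E[f_\theta f_{\theta'}]=\sum_{k\ge0}\frac{(1/2)^{\overline k}}{k!}\cdot\frac{(n/2)^{\overline k}}{(d'/2)^{\overline k}}\,(\theta\theta')^k ,
\]
with uniform convergence on the supports. By Cauchy--Schwarz, $4\,\TV^2\le\E(\int f_\theta\,\dd(\Pi_0-\Pi_1))^2$. Expand the square and use $(1/2)^{\overline k}\le k!$.
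\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lb-local}]
For the first bound, we adapt the two-point argument of \cite{CLTZ26}. Let $\alpha:=\frac12\sqrt{D_0/d}\le\frac12$ and $\eta:=\frac1{10\sqrt{nd}}\le\alpha$. Take $\mb_0=(1-\alpha)^2\id$ and $\mb_1=(1-\alpha+\eta)^2\id$. The two distances $d\alpha^2$ and $d(\alpha-\eta)^2$ are at most $D_0$, and differ by at least $d\alpha\eta=\frac1{20}\sqrt{D_0/n}$. With $x:=\eta/(1-\alpha)\le2\eta$, the Kullback--Leibler divergence of the second sample law from the first is
\[
nd\Big(x+\frac{x^2}2-\log(1+x)\Big)\le ndx^2\le0.04 .
\]
Pinsker's inequality gives $\TV\le\frac14$, so Lemma~\ref{lem:lecam} applies.

For the second bound, let $\theta^2:=\frac1{10}\min\{D_0,d/n\}$. Compare $\mb=\id$ with $\mb=\id-\theta uu^\top$ for a uniform unit vector $u$. The distances are $0$ and $(1-\sqrt{1-\theta})^2\in[\theta^2/4,\theta^2]$. Since $n\ge d$, Lemma~\ref{lem:spike} with $d'=d$ gives $4\,\TV^2\le\sum_{k\ge1}(n\theta^2/d)^k\le\frac19$. Again Lemma~\ref{lem:lecam} applies.
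\end{proof}

\subsection{Proof of Proposition~\ref{prop:lb-under}}

We use the dual form of Bernstein's theorem on approximating $|t|$ by polynomials.

\begin{fact}[{\cite[Lemma 1]{CL11}}]\label{fact:moments}
For every even $k\ge2$, there are two symmetric probability measures on $[-1,1]$ whose first $k$ moments agree and whose expectations of $|t|$ differ by at least $c/k$.
\end{fact}

\begin{proof}[Proof of Proposition~\ref{prop:lb-under}]
Set
\[
b:=d-n,\qquad r:=\lceil b/2\rceil,\qquad d':=d-r+1,\qquad\tau:=\frac b{20d},\qquad L:=\Big\lceil\frac{4\log d}{\log(ed/n)}\Big\rceil .
\]
Then $d'\le d$ and $d'-n\ge b/2$. For large $d$, we also have $2\le L\le n/2$ and $2L+2\le b/8$.

\emph{The priors.} Apply Fact~\ref{fact:moments} with $k=2L-2$. Push both measures forward by $t\mapsto\tau(\eta+(1-\eta)t^2)$, for a sufficiently small $\eta>0$. This gives measures $\Gamma_0,\Gamma_1$ on $[\eta\tau,\tau]$ whose moments of order less than $L$ agree, and whose expectations of $\sqrt\lambda$ differ by $\gtrsim\sqrt\tau/L$. Under prior $j$, draw $\lambda_1,\dots,\lambda_r$ independently from $\Gamma_j$, draw a Haar orthogonal matrix $\mo$, and let
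\[
\mb:=\mo\operatorname{diag}(\lambda_1,\dots,\lambda_r,1,\dots,1)\,\mo^\top .
\]

\emph{Separation.} We have $D=\sum_{i\le r}(1+\lambda_i-2\sqrt{\lambda_i})$. The first moments of $\Gamma_0$ and $\Gamma_1$ agree, so the two prior means of $D$ differ by
\[
\delta\gtrsim\frac{r\sqrt\tau}L\asymp\frac{(d-n)^{3/2}}{\sqrt d}\cdot\frac{\log(ed/n)}{\log d}.
\]
Each summand lies in an interval of length $2\sqrt\tau$, so $\Var[D]\le r\tau$ under either prior. Since $r/L^2\to\infty$, Chebyshev's inequality places $D$ within $\delta/4$ of its prior mean with probability at least $0.99$. By Lemma~\ref{lem:lecam}, it remains to show that the two sample laws are within total variation distance $\frac14$.

\emph{Reduction to one spike.} The law of the $n\times d$ data matrix is invariant under right multiplication by orthogonal matrices. Its conditional law given its $n\times n$ Gram matrix is therefore the same under both priors, and it suffices to compare the Gram matrices. These are distributed as
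\[
\mw+\sum_{i\le r}\lambda_i\zeta_i\zeta_i^\top,\qquad\mw:=\sum_{r<i\le d}\zeta_i\zeta_i^\top,
\]
where the $\zeta_i\sim\calN(0,\id_n)$ are independent. Change the law of one $\lambda_i$ at a time. Adding independent terms cannot increase total variation, so each of the $r$ steps costs at most the distance between the laws of $\mw+\lambda\zeta_1\zeta_1^\top$ under $\lambda\sim\Gamma_0$ and $\lambda\sim\Gamma_1$.

This last matrix is distributed as the Gram matrix of a draw from $\mathcal S_{\Pi_j}$ in dimension $d'$, where $\Pi_j$ is the law of $1-\lambda$ under $\Gamma_j$. So the distance between the two sample laws is at most $r\upsilon$, where $\upsilon:=\TV(\mathcal S_{\Pi_0},\mathcal S_{\Pi_1})$.

\emph{Bounding one step.} On $[0,\tau]$, the Taylor remainder of $(1-\lambda)^k$ after degree $L-1$ has constant sign and magnitude at most $\binom kL\tau^L$. Moment matching thus gives
\[
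|\E_{\Pi_0}\theta^k-\E_{\Pi_1}\theta^k|\le\binom kL\tau^L .
\]
Since $d'>n$, the coefficient $(n/2)^{\overline k}/(d'/2)^{\overline k}$ in Lemma~\ref{lem:spike} equals $\E\beta^k$, where $\beta\sim\mathrm{Beta}(\frac n2,\frac{d'-n}2)$. Using $\sum_k\binom kLx^k=x^L/(1-x)^{L+1}$ and $1-\sqrt\beta\ge(1-\beta)/2$, we obtain
\[
4\upsilon^2\le\tau^{2L}\,\E\Big(\sum_k\binom kL\beta^{k/2}\Big)^2\le\tau^{2L}4^{L+1}\,\E\frac{\beta^L}{(1-\beta)^{2L+2}} .
\]
Because $\frac{d'-n}2-2L-2\ge\frac b8$ and $\frac n2+L\le n$,
\[
\E\frac{\beta^L}{(1-\beta)^{2L+2}}=\frac{\Gamma(\frac n2+L)}{\Gamma(\frac n2)}\cdot\frac{\Gamma(\frac{d'-n}2-2L-2)}{\Gamma(\frac{d'-n}2)}\cdot\frac{\Gamma(\frac{d'}2)}{\Gamma(\frac{d'}2-L-2)}\le n^L\Big(\frac8b\Big)^{2L+2}\Big(\frac d2\Big)^{L+2}.
\]
Substituting the values of $\tau$ and $L$, and using $\frac{128}{400}\le\frac1e$,
\[
4\upsilon^2\le\frac{64d^2}{b^2}\Big(\frac{128\tau^2nd}{b^2}\Big)^L\le\frac{64d^2}{b^2}\Big(\frac n{ed}\Big)^L\le\frac{64}{b^2d^2}.
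\]
Since $r\le b$, we conclude that $r\upsilon\le4/d\le\frac14$.
\end{proof}

\end{document}
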